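\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Sym}{\operatorname{Sym}^2}
\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf How Many Factors Can\\ Distinct Sparsity Patterns Identify?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive partition factor analysis each specific factor is active in a subset of the groups, and rotations are ruled out by asking that no two factors have the same subset. The existing guarantee requires linearly independent loadings, and so covers at most $p$ factors for $p$ observed variables. We ask how many factors this condition supports by itself, whatever the subsets and the number of groups. The answer is
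\[
\frac p2\,(\log_2p+\log_2\log_2p)+O(p).
\]
Below this level every such pattern is identified together with its loadings, for almost all loadings, even if competing models may use arbitrary real weights in place of zeros and ones. Just above it there are patterns for which, on an open set of loadings, specific variation can be passed off as a shared factor. The logarithmic gain is due to the true activations being binary: for pairwise non-proportional real weights the corresponding number is at most $p+1$. The sharp constant comes from a higher-dimensional Sylvester--Gallai theorem.
\end{abstract}

\section{Introduction}

When the same variables are recorded in many studies, sites or patient subgroups, each group may bring its own sources of variation and share others with some of the remaining groups. Every group can be well described by a few factors while the total number of factors exceeds the number of variables. Whether these factors can be interpreted then depends on the way they are distributed over the groups.

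The multi-study factor model of \citet{devito} separates factors common to all studies from factors belonging to a single one. \citet{grabski} let a factor belong to any subset of the studies, and in the adaptive partition factor analysis (APAFA) of \citet{bc} the groups themselves are learned from binary activations. Given the activations, the covariance matrix of group $s$ is
\begin{equation}\label{eq:model}
\Omega_s=\Lambda\Lambda^\top+\Sigma+W_s,\qquad
W_s=\sum_{h=1}^k\psi_{sh}\gamma_h\gamma_h^\top,\qquad s=1,\dots,S.
\end{equation}
Here $\Lambda\Lambda^\top+\Sigma$ is the shared part, $\Gamma=(\gamma_1,\dots,\gamma_k)$ is the $p\times k$ matrix of specific loadings, and $\Psi=(\psi_{sh})$ is an $S\times k$ matrix of zeros and ones.

\citet{bc} introduced the \emph{non-replicable sparsity pattern condition}, which asks only that the columns of $\Psi$ be distinct, and used it to exclude rotations of $\Gamma$. They also studied the leakage between specific and shared variation that \citet{chandra} call information switching. Both of their theorems assume that $\Gamma$ has full column rank, so that $k\le p$. Their Lemma~1, however, proposes truncating the prior at the much larger value $p(p+1)/2-1$. Since the pattern and the number of groups are unknown when the prior is chosen, a truncation level has to work for all patterns at once. This leads to our question: up to which $k$ is distinctness of the columns enough?

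The matrices $W_s$ form a partially symmetric three-way decomposition, known as INDSCAL \citep{cc} and recently used with non-negative weights for multi-context data by \citet{wang}. The uniqueness theory of such decompositions does not settle the question. For $k\ge p$, the criterion of \citet{kruskal} and its strengthening by \citet{lp} require $k\le p+\rk(\Psi)/2-1$. As the rank of $\Psi$ can be close to $\log_2k$, they cover all patterns only up to $p+O(\log p)$ factors. Much larger ranks are reached when the weights are generic \citep{co,ddl,kmw}. Binary weights are far from generic, since already three columns can be linearly dependent.

In this paper we determine the answer up to an additive term of order $p$. It is about $\frac12p\log_2p$, and to this accuracy it is the same for three notions of identification: absence of information switching, uniqueness among binary patterns, and uniqueness among arbitrary real weights. The main idea is that one additional variable can absorb $b$ additional factors, provided their columns are independent and span no other column. A theorem of \citet{hansen} supplies such columns with $b$ about $\frac12\log_2k$, and this rate matches the count of parameters in the worst pattern.

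Section~2 states the result, proves the lower bound in three stages of increasing strength, and constructs patterns that suffer from information switching. Section~3 evaluates the bounds at the dimensions of the two applications in \citet{bc}. Section~4 discusses what remains open.

\section{The capacity of non-replicable patterns}

\subsection{Model specification}

Let $a_h\in\{0,1\}^S$ be the $h$th column of $\Psi$. We call $\Psi$ \emph{non-replicable} if its columns are distinct and none equals $0_S$ or $1_S$. For vectors $u,v$ write $uv=(uv^\top+vu^\top)/2$, so that the matrices $W_s$ are collected in
\begin{equation}\label{eq:W}
W=\sum_{h=1}^k a_h\otimes\gamma_h^2 .
\end{equation}
A \emph{rival} of \eqref{eq:W} is a decomposition $W=\sum_{l=1}^{\tilde k}\tilde a_l\otimes\tilde\gamma_l^2$ with $\tilde k\le k$. It is \emph{trivial} if its terms are those of \eqref{eq:W} in some order. Some bound on $\tilde k$ is needed, because a factor active in several groups can always be split into two factors with the same loadings.

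\begin{definition}
The pair $(\Psi,\Gamma)$ is \emph{identified} if every rival with binary $\tilde a_l$ and real $\tilde\gamma_l$ is trivial, and \emph{strongly identified} if every rival with real $\tilde a_l$ and $\tilde\gamma_l$ is trivial. It \emph{admits switching} if some rival with binary $\tilde a_l$ and real $\tilde\gamma_l$ has a nonzero term with $\tilde a_l=1_S$.
\end{definition}

Identification determines $\Psi$ and $\Gamma$ up to a common permutation of the columns and the signs of the $\gamma_h$. Let $K(p)$ be the largest integer such that every non-replicable $\Psi$ with at most $K(p)$ columns, and any number of rows, is identified for Lebesgue-almost every $\Gamma\in\R^{p\times k}$. Define $K_{\rm str}(p)$ in the same way with strong identification, and $K_{\rm sw}(p)$ with the absence of switching. Clearly $K_{\rm str}(p)\le K(p)\le K_{\rm sw}(p)$.

\begin{theorem}\label{thm:main}
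As $p\to\infty$, each of $K_{\rm str}(p)$, $K(p)$ and $K_{\rm sw}(p)$ equals
\[
\frac p2\,(\log_2p+\log_2\log_2p)+O(p).
\]
\end{theorem}

The proof occupies the rest of this section. Until Section~\ref{sec:switch} we work over $\C$ and allow complex rivals. We write $V=\C^p$, and $A$ for the complex space containing the weight vectors $a_h$. These are always real, but need not be binary. Given a countable field $\F$ containing their entries, we call $\Gamma$ \emph{generic} if its entries are algebraically independent over $\F$. Almost every real $\Gamma$ is generic. A matrix whose entries are polynomials over $\F$ in $\Gamma$ attains its largest rank at every generic $\Gamma$.

\subsection{Local identification properties}

Up to a factor $2$, the differential of \eqref{eq:W} with respect to the loadings is
\[
J_\Gamma(v_1,\dots,v_k)=\sum_{h=1}^k a_h\otimes\gamma_hv_h .
\]

\begin{definition}
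A family of real vectors $a_1,\dots,a_k$ is \emph{$q$-regular} if $J_\Gamma$ is injective for some, and hence every generic, $\Gamma\in\C^{q\times k}$. It is \emph{thin} if, for each $d\ge0$, every subspace of dimension $d$ contains at most $2^d-1$ of its members.
\end{definition}

Distinct nonzero binary vectors form a thin family, because a $d$-dimensional subspace projects injectively onto some $d$ coordinates \citep[as in][]{odlyzko}. For a set $I$ of indices let $\rk(I)$ be the rank of $\{a_h:h\in I\}$, and put $\rk(I/B)=\rk(I\cup B)-\rk(B)$. Restricting $J_\Gamma$ to the indices in $I$ and comparing dimensions shows that a $q$-regular family satisfies
\begin{equation}\label{eq:count}
|I|\le\frac{q+1}{2}\,\rk(I)\qquad\text{for all }I.
\end{equation}

\begin{lemma}\label{lem:union}
If $|I|\le q\rk(I)$ for all $I$, then the tensors $a_h\otimes\gamma_h$ are linearly independent for generic $\Gamma\in\C^{q\times k}$.
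\end{lemma}

\begin{proof}
The matroid partition theorem \citep{edmonds} states that under this condition the family splits into $q$ linearly independent sets. Give all members of the $i$th set the loading $e_i$. The resulting tensors are independent.
\end{proof}

The next lemma adds one variable. Specializing part of the points to a hyperplane is a familiar device in the study of secant varieties \citep[see, e.g.,][]{aop}.

\begin{lemma}\label{lem:step}
Split the indices into two sets $E$ and $B$. Suppose that the family indexed by $E$ is $q$-regular, the family indexed by $B$ is linearly independent, and $|I|\le q\rk(I/B)$ for all $I\subseteq E$. Then the whole family is $(q+1)$-regular. In particular, every $q$-regular family is $(q+1)$-regular.
\end{lemma}

\begin{proof}
Write $\C^{q+1}=\C^q\oplus\C e$. Take generic $\gamma_h\in\C^q$ for $h\in E$, and $\gamma_h=e$ for $h\in B$. With $v_h=v_h'+x_he$, the equation $J_\Gamma(v)=0$ splits into
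\[
\sum_{h\in E}a_h\otimes\gamma_hv_h'=0,\qquad
\sum_{h\in E}x_ha_h\otimes\gamma_h+\sum_{h\in B}a_h\otimes v_h'=0,\qquad
\sum_{h\in B}x_ha_h=0 .
\]
The first equation gives $v_h'=0$ on $E$, and the third gives $x_h=0$ on $B$. Reduce the second modulo the span of $\{a_h:h\in B\}$. Lemma~\ref{lem:union}, applied in the quotient, gives $x_h=0$ on $E$. The second equation then gives $v_h'=0$ on $B$. The last statement is the case $B=\emptyset$, whose hypothesis follows from \eqref{eq:count}.
\end{proof}

To use Lemma~\ref{lem:step} we need a large independent set whose span avoids all other members. It is provided by the following consequence of Hansen's theorem, due to \citet{be}; see also \citet[Corollary~1.1]{gk}.

\medskip
\noindent\textbf{Hansen--Bonnice--Edelstein theorem.}
\emph{Any finite family of nonzero, pairwise non-proportional real vectors of rank at least $2b-1$ has $b$ linearly independent members whose span contains no other member.}
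\medskip

Put $b(q)=1$ for $q<8$. For $q\ge8$ let $b(q)$ be the largest integer $b\ge2$ with $2^{2b-1}\le(b-1)q$. Define
\begin{equation}\label{eq:kappa}
\kappa(1)=1,\qquad\kappa(q+1)=\kappa(q)+b(q).
\end{equation}

\begin{theorem}\label{thm:local}
Every thin family with at most $\kappa(q)$ members is $q$-regular. Moreover, for $q\ge2$,
\begin{equation}\label{eq:asym}
\frac q2\,(\log_2q+\log_2\log_2q)-O(q)\le\kappa(q)\le q\log_2q .
\end{equation}
\end{theorem}

\begin{proof}
We first check that, with $b=b(q)$,
\begin{equation}\label{eq:kb}
4^{b-1}\le\kappa(q)\le qb .
\end{equation}
The upper bound holds because $b(\cdot)$ is nondecreasing. For $b\le3$ the lower bound follows from $\kappa(q)\ge q\ge4^{b-1}$. For $b\ge4$, the value $b$ is first reached at $q_b=\lceil2^{2b-1}/(b-1)\rceil$, and
\[
\kappa(q)\ge(b-1)(q_b-q_{b-1})\ge2^{2b-1}-\tfrac32\,2^{2b-3}-(b-1)\ge4^{b-1}.
\]

We now argue by induction on $q$, the case $q=1$ being clear. Take a thin family with $k\le\kappa(q+1)$ members, and let $b=b(q)$. If $k\le\kappa(q)$, the last statement of Lemma~\ref{lem:step} applies. Otherwise $k>4^{b-1}$, so by thinness the rank is at least $2b-1$. Let $B$ index the $b$ members given by the Hansen--Bonnice--Edelstein theorem, and let $E$ index the others. Then $|E|\le\kappa(q)$, so the family indexed by $E$ is $q$-regular.

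For nonempty $I\subseteq E$ put $d=\rk(I/B)$. The choice of $B$ ensures that $d\ge1$. If $d\ge b$, then $|I|\le\kappa(q)\le qd$ by \eqref{eq:kb}. If $d\le b-1$, then thinness and the monotonicity of $2^d/d$ on the positive integers give
\[
|I|\le2^{b+d}\le d\,\frac{2^{2b-1}}{b-1}\le qd .
\]
Lemma~\ref{lem:step} completes the induction.

Finally, maximality of $b=b(q)$ gives $2^{2b+1}>bq$. Hence $2b>\log_2q-1$, and substituting this back gives $2b\ge\log_2q+\log_2\log_2q-O(1)$. Summation proves the lower bound in \eqref{eq:asym}. The upper bound follows from \eqref{eq:kb} and $2^{b(q)}\le q$.
\end{proof}

\subsection{Global identification properties}

We next show that spare variables turn local identification into global identification. Implications of this kind are known for generic tensors \citep{cm}, and the comparison of tangent spaces at algebraically independent points is standard in rigidity theory \citep{connelly}. Because our weights are fixed while those of a rival are free, we need a quantitative version.

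Put $z_h=a_h\otimes\gamma_h$ and $L=\spn\{z_1,\dots,z_k\}$. Extend the rule $(a\otimes u)v=a\otimes uv$ bilinearly, and for a subspace $M\subseteq A\otimes V$ let $MV$ be the span of all $zv$ with $z\in M$ and $v\in V$. Thus $LV$ is the image of $J_\Gamma$.

\begin{lemma}\label{lem:growth}
Suppose that $t\ge1$, $p\ge3t+1$, the family is $(p-t)$-regular and $\Gamma\in\C^{p\times k}$ is generic. Then $\dim L=k$, $\dim LV=kp$, and every subspace $M\supseteq L$ of dimension $k+j$ satisfies
\[
\dim MV\ge kp+jt/2 .
\]
\end{lemma}

\begin{proof}
Let $U$ be spanned by $e_1,\dots,e_t$ and $U'$ by $e_{t+1},\dots,e_{2t}$. Since $(p-t+1)/2\le p-2t$, inequality \eqref{eq:count} and Lemma~\ref{lem:union} show that the $z_h$ are independent modulo $A\otimes(U+U')$. Hence the sum of $L$, $M\cap(A\otimes U)$ and $M\cap(A\otimes U')$ is direct. One of the last two spaces has dimension at most $j/2$, and by symmetry we assume it is the first. We can then choose $Z\subseteq M$ with $\dim Z\ge j/2$ such that the sum of $L$, $Z$ and $A\otimes U$ is direct.

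It suffices to prove that the map
\[
V^k\oplus Z^t\to MV,\qquad(v,\zeta_1,\dots,\zeta_t)\mapsto J_\Gamma(v)+\sum_{i=1}^t\zeta_ie_i
\]
is injective. Take an element of its kernel. Reducing $V$ modulo $U$ and using $(p-t)$-regularity gives $v_h\in U$, say $v_h=\sum_{i\le t}v_{hi}e_i$. Therefore $\sum_{i\le t}w_ie_i=0$, where $w_i=\zeta_i+\sum_hv_{hi}z_h$. The matrix entries of this identity with one index at most $t$ and the other larger than $t$ show that each $w_i$ lies in $A\otimes U$. By the choice of $Z$, all $\zeta_i$ and all $v_{hi}$ vanish.
\end{proof}

For a rival put $\tilde z_l=\tilde a_l\otimes\tilde\gamma_l$ and $\tilde L=\spn\{\tilde z_l\}$. We measure its distance from the true decomposition by the non-negative integers
\begin{equation}\label{eq:jd}
j=\dim(L+\tilde L)-k,\qquad\delta=k-\dim\tilde L .
\end{equation}

\begin{lemma}\label{lem:rival}
Under the assumptions of Lemma~\ref{lem:growth}, let $\tau$ be the transcendence degree over $\F$ of the field $\K$ obtained by adjoining the entries of all the $\tilde a_l$. Then
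\[
jt/2+p\delta\le\tau .
\]
\end{lemma}

\begin{proof}
At least $kp-\tau$ entries of $\Gamma$ are algebraically independent over $\K$. Complete them to a transcendence basis of $\K(\Gamma,\tilde\Gamma)$ over $\K$. In characteristic zero, the partial derivative with respect to each of these entries extends to a derivation $\partial$ of this field that vanishes on $\K$. The resulting matrices $\partial\Gamma$ are linearly independent. Applying $\partial$ to the two decompositions of $W$ gives
\[
J_\Gamma(\partial\Gamma)=\sum_l\tilde z_l\,\partial\tilde\gamma_l\in\tilde LV .
\]
As $J_\Gamma$ is injective, $\dim(LV\cap\tilde LV)\ge kp-\tau$. Lemma~\ref{lem:growth} with $M=L+\tilde L$ now yields
\[
kp+jt/2\le\dim(LV+\tilde LV)\le kp+(k-\delta)p-(kp-\tau).\qedhere
\]
\end{proof}

For rivals with rational weights, a single spare variable is enough.

\begin{theorem}\label{thm:global}
Let $p\ge4$, and let $a_1,\dots,a_k$ be a thin, $(p-1)$-regular family of rational vectors. For generic $\Gamma\in\C^{p\times k}$, every rival with rational $\tilde a_l$ is trivial. In particular, $K(p)\ge\kappa(p-1)$.
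\end{theorem}

\begin{proof}
Lemma~\ref{lem:rival} with $t=1$ and $\tau=0$ gives $j=\delta=0$. Thus $\tilde k=k$ and the $\tilde z_l$ form a basis of $L$. Fix $l$, write $\tilde z_l=\sum_hc_hz_h$, and reduce $A$ modulo $\tilde a_l$. Any nonempty set $I$ of indices whose $a_h$ are not proportional to $\tilde a_l$ has rank $d\ge1$ in the quotient, and \eqref{eq:count} gives $|I|\le(d+1)p/2\le dp$. The quotient family is rational, so Lemma~\ref{lem:union} applies to $\Gamma$ and gives $c_h=0$ for all these indices. By thinness at most one index remains, so $\tilde z_l$ is a multiple of a single $z_h$.

After reordering, the terms of the rival are therefore $\lambda_ha_h\otimes\gamma_h^2$. Injectivity of $J_\Gamma$, applied to $v_h=(1-\lambda_h)\gamma_h$, gives $\lambda_h=1$. The last statement follows from Theorem~\ref{thm:local}.
\end{proof}

So far the $W_s$ were taken as given, as in the definition of information switching in \citet{bc}. The theorem also applies when only the $\Omega_s$ are known.

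\begin{corollary}\label{cor:shared}
Let $p\ge4$ and $k\le\kappa(p-1)$. Suppose that $\Psi$ is non-replicable and that no two of its columns add up to $1_S$. For almost every $\Gamma$, the matrices $\Omega_1,\dots,\Omega_S$ determine $\Lambda\Lambda^\top+\Sigma$, and determine $(\Psi,\Gamma)$ up to permutation and signs, among all models \eqref{eq:model} with at most $k$ specific factors.
\end{corollary}

\begin{proof}
The differences $\Omega_s-\Omega_1$ have the form \eqref{eq:W} with weights $a_h'=a_h-\psi_{1h}1_S$. Up to sign these are distinct nonzero binary vectors, so they are thin. By Theorems~\ref{thm:local} and~\ref{thm:global}, any other model satisfies $\tilde a_h'\otimes\tilde\gamma_h^2=a_h'\otimes\gamma_h^2$ after reordering. The loadings are real and the weights have entries in $\{0,\pm1\}$, so $\tilde a_h'=a_h'$ and $\tilde\gamma_h=\pm\gamma_h$. The sign of $a_h'$ reveals $\psi_{1h}$. This determines $\Psi$, then the $W_s$, and then the shared part.
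\end{proof}

\subsection{Identification against continuous local scales}

We now let the rival use arbitrary weights. Lemma~\ref{lem:rival} still shows that $\tilde L$ is close to $L$. We will deduce from this that only a few rival weight vectors can be irrational, which makes $\tau$ so small that the same lemma forces $\tilde L=L$.

In this subsection $\Psi$ is non-replicable, $k\le\kappa(p-1)$, $\Gamma$ is generic over $\Q$, and $p$ exceeds a sufficiently large absolute constant. Put $r=\lceil2\log_2p\rceil$, so that $k<2^{r-1}$ by \eqref{eq:asym}. To obtain bounds that do not depend on $S$, we use a \emph{compression}: a real $r\times S$ matrix $P$ whose entries are algebraically independent over the field generated by all quantities chosen before it. A set of columns of $\Psi$ of rank $d$ is mapped by $P$ to a set of rank $\min(d,r)$. Hence the family $(Pa_h)$ is thin, and it stays thin if the last row of $P$ is deleted. Moreover, $\Gamma$ is generic over $\Q(P)$.

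For a matrix $c=(c_{lh})$ and linear forms $x,y$ on $\C^S$, let $\Delta(x,y)$ be the matrix with entries
\[
\Delta(x,y)_{lh}=c_{lh}\,\{x(a_h)y(\tilde a_l)-y(a_h)x(\tilde a_l)\}.
\]

\begin{lemma}\label{lem:rank}
Let $U\subseteq V$ have dimension $u\le p/200$. Suppose that finitely many nonzero vectors $\tilde a_l$ satisfy
\begin{equation}\label{eq:mod}
\tilde a_l\otimes\tilde\gamma_l\equiv\sum_hc_{lh}\,a_h\otimes\gamma_h\pmod{\C^S\otimes U}.
\end{equation}
Then $\rk\Delta(x,y)\le10u$ for all $x,y$.
\end{lemma}

\begin{proof}
Choose a compression $P$ and put $\F=\Q(P)$. Let $H_l$ be the space of linear forms on $\C^r$ that vanish at the nonzero vector $P\tilde a_l$. For $\xi\in H_l$ put
\[
w_l(\xi)=\big(c_{lh}\,\xi(Pa_h)\big)_{h\le k}\in\C^k,\qquad R_l=w_l(H_l),\qquad R=\sum_lR_l .
\]
Applying $\xi\circ P$ to \eqref{eq:mod} shows that $\Gamma R\subseteq U$. If $x,y$ are the first two rows of $P$, the $l$th row of $\Delta(x,y)$ lies in $R_l$. These two rows are algebraically independent over the field generated by $c$ and the $\tilde a_l$, so they maximize the rank of $\Delta(x,y)$. It therefore suffices to prove that $\dim R\le10u$.

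Suppose otherwise. Add the spaces $R_l$ one at a time, skipping those that do not enlarge the sum, until the dimension first exceeds $10u$. This gives a space $R'$ of dimension $m$ with $10u<m\le10u+r$. We claim that $R'$ has a basis over a field $\K\supseteq\F$ of transcendence degree at most $m(3p/4+m+2r)$ over $\F$.

Consider a step at which $R_l$ enlarges the current sum $R^{\circ}$ by $d\ge1$ dimensions, where $R^{\circ}$ has a basis over the current field. Let $X=\{\xi\in H_l:w_l(\xi)\in R^{\circ}\}$. Its annihilator $X^\perp\subseteq\C^r$ has dimension $d+1$ and contains $P\tilde a_l$. We enlarge the field three times.
\begin{enumerate}
\item Adjoin the entries of a basis of $X^\perp$ that includes $P\tilde a_l$. These are $(d+1)r\le2dr$ numbers.
\item Over the field so obtained, choose $\xi\in X$ with $\xi(Pa_h)\ne0$ whenever $Pa_h\notin X^\perp$. Adjoin the at most $m$ coordinates of $w_l(\xi)$ in the basis of $R^{\circ}$. The field now contains $c_{lh}$ whenever $Pa_h\notin X^\perp$.
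\item Adjoin the remaining $c_{lh}$. If $d=1$, there are at most $3$ of them by thinness. If $d\ge2$, there are at most $(d+1)p/2$ by Theorem~\ref{thm:local} and \eqref{eq:count}. In both cases there are at most $3dp/4$.
\end{enumerate}
Now $R_l$ has a basis over the field, and we have adjoined at most $d(3p/4+m+2r)$ numbers. Summing over the steps proves the claim.

Express $\Gamma$ in a basis of $\C^k$ over $\K$ that begins with a basis of $R'$. Its first $m$ columns then have rank at most $u$, so they are polynomials in $u(p+m)$ numbers. Comparing transcendence degrees over $\F$ gives
\[
kp\le(k-m)p+u(p+m)+m(3p/4+m+2r).
\]
Since $u<m/10$, this implies $3p/20\le11m/10+2r$. For large $p$ this contradicts $m\le p/20+r$.
\end{proof}

The following lemma uses the cubic equations satisfied by binary vectors. Its proof combines the notion of displacement rank \citep{kkm} with a comparison of supports in the spirit of the permutation lemma of \citet{kruskal}. Call a vector \emph{irrational} if it is not a scalar multiple of a rational vector.

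\begin{lemma}\label{lem:binary}
Let $a_1,\dots,a_n$ be nonzero binary vectors, let $\tilde a_1,\dots,\tilde a_n$ be irrational, and let $c$ be an invertible $n\times n$ matrix. If $m$ is an integer with $\rk\Delta(x,y)\le m$ for all $x,y$, then $n\le24m^3$.
\end{lemma}

\begin{proof}
Fix $y$ vanishing at none of the $2n$ vectors. Let $D_x$ and $\tilde D_x$ be the diagonal matrices with entries $x(a_h)/y(a_h)$ and $x(\tilde a_l)/y(\tilde a_l)$. By assumption $cD_x-\tilde D_xc$ has rank at most $m$. Telescoping shows that $cD_{x_1}\cdots D_{x_d}-\tilde D_{x_1}\cdots\tilde D_{x_d}c$ has rank at most $dm$. Since $c$ is invertible, every product $f$ of $d$ linear forms satisfies
\begin{equation}\label{eq:support}
\#\{l:f(\tilde a_l)\ne0\}\le\#\{h:f(a_h)\ne0\}+dm .
\end{equation}
The same inequality holds for the rows and columns of any invertible submatrix of $c$.

Let $A_0$ be the span of the $a_h$ and let $\rho=\dim A_0$. Choose $\rho$ columns whose $a_h$ form a basis of $A_0$, and $\rho$ rows that give an invertible submatrix. Select each basis vector independently with probability $1/2$. Take a linear form that vanishes on the span of the selected vectors and at none of the $a_h$ or $\tilde a_l$ outside that span. No $\tilde a_l$ is proportional to a basis vector, so each lies in this span with probability at most $1/4$. Taking expectations in \eqref{eq:support} for the submatrix gives $3\rho/4\le\rho/2+m$, that is, $\rho\le4m$.

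Return to the whole matrix. Applying \eqref{eq:support} to a general linear form vanishing on $A_0$ shows that at most $m$ of the $\tilde a_l$ lie outside $A_0$. Choose $\rho$ coordinate functions $x_1,\dots,x_\rho$ that are independent on $A_0$. As $A_0$ has a rational basis, a vector of $A_0$ is rational as soon as these coordinates are. Each $\tilde a_l\in A_0$ therefore has two distinct nonzero values among them, so some cubic $x_ix_{i'}(x_i-x_{i'})$ is nonzero at $\tilde a_l$. Such a cubic vanishes at all binary vectors, and by \eqref{eq:support} it is nonzero at no more than $3m$ of the $\tilde a_l$. Hence
\[
n\le m+3m\binom{4m}{2}\le24m^3.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:strong}
Let $p$ be sufficiently large and $t=\lceil p^{3/4}\rceil$. If $\Psi$ is non-replicable, $k\le\kappa(p-t)$ and $\Gamma$ is generic, then every complex rival is trivial. In particular, $K_{\rm str}(p)\ge\kappa(p-t)$.
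\end{theorem}

\begin{proof}
Take a rival and delete its zero terms. Let $N$ be the number of irrational $\tilde a_l$, and rescale the other terms so that their weight vectors are rational. By Theorems~\ref{thm:local} and~\ref{thm:global}, it suffices to show that $N=0$.

Choose a compression $P$, acting on the first factor of $\C^S\otimes V$. The family $(Pa_h)$ is $(p-t)$-regular by Theorem~\ref{thm:local}, and the terms $P\tilde a_l\otimes\tilde\gamma_l^2$ form a rival of the compressed decomposition. Let $j$ and $\delta$ be the quantities \eqref{eq:jd} for this compressed pair. With $M=L+\tilde L\subseteq\C^S\otimes V$, this means that $\dim PM=k+j$ and $\dim P\tilde L=k-\delta$. Lemma~\ref{lem:rival} with $\F=\Q(P)$ gives
\begin{equation}\label{eq:first}
jt/2+p\delta\le rN .
\end{equation}
Since $N\le k\le p\log_2p$, it follows that
\begin{equation}\label{eq:jsmall}
j=O(p^{1/4}\log^2p).
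\end{equation}

We next locate the kernel of $P$ on $M$. Let $x_1,\dots,x_r$ be the rows of $P$, and view each linear form $x$ on $\C^S$ as a map from $\C^S\otimes V$ to $V$. Let $M_0\subseteq M$ be the common kernel of $x_1,\dots,x_{r-1}$, and put $U_0=x_r(M_0)$. The first $r-1$ rows also produce a thin, and hence $p$-regular, family. They are therefore jointly injective on $L$, so $M_0$ has codimension at least $k$ in $M$. Consequently $\dim U_0\le j$. By the choice of $P$, the map $x_r:M_0\to V$ has the largest rank among all the maps $x:M_0\to V$. Every $x$ must then send the kernel of this map into its image $U_0$, since otherwise $x_r+\varepsilon x$ would have larger rank for small $\varepsilon\ne0$ \citep[the argument of][]{flanders}. Thus
\begin{equation}\label{eq:kernel}
M\cap\ker P\subseteq\C^S\otimes U_0 .
\end{equation}

Choose $j$ of the $\tilde z_l$ whose images span $PM$ modulo $PL$. Let $Z$ be their span, and let $U$ be spanned by $U_0$ and their $j$ loading vectors, so that $\dim U\le2j$. For each $l$ there are numbers $c_{lh}$ and $\zeta_l\in Z$ with
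\begin{equation}\label{eq:lift}
P\Big(\tilde z_l-\sum_hc_{lh}z_h-\zeta_l\Big)=0 .
\end{equation}
By \eqref{eq:kernel}, relation \eqref{eq:mod} holds for the uncompressed vectors. In view of \eqref{eq:jsmall} we may apply Lemma~\ref{lem:rank}, whose proof uses a fresh compression chosen after $c$. It gives $\rk\Delta(x,y)\le20j$ for all $x,y$.

The $N$ tensors $P\tilde z_l$ with irrational $\tilde a_l$ span a space of dimension at least $N-\delta$. By \eqref{eq:lift}, the corresponding rows of $c$ have rank at least $N-\delta-j$. Lemma~\ref{lem:binary}, applied to a largest invertible submatrix of these rows, yields
\begin{equation}\label{eq:second}
N\le\delta+j+24(20j)^3 .
\end{equation}
Combining \eqref{eq:first} and \eqref{eq:second}, we obtain
\[
j\,\big\{t/2-r(1+24\cdot20^3j^2)\big\}+(p-r)\,\delta\le0 .
\]
By \eqref{eq:jsmall}, $r(1+24\cdot20^3j^2)=O(p^{1/2}\log^5p)=o(t)$, uniformly in $\Psi$ and in the rival. For large $p$ both coefficients are positive, so $j=\delta=0$. Then \eqref{eq:second} gives $N=0$.
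\end{proof}

\subsection{Information switching}\label{sec:switch}

An upper bound for $K(p)$ follows by counting parameters. If $2^S-2>S(p+1)/2$, there is a non-replicable pattern with $S$ rows and $\lfloor S(p+1)/2\rfloor+1$ columns. It violates \eqref{eq:count} with $q=p$, so by the constant rank theorem almost every $\Gamma$ lies on a curve of loadings with the same $W$. Hence
\begin{equation}\label{eq:upper}
K(p)\le S(p+1)/2\qquad\text{whenever }2^S-2>S(p+1)/2 .
\end{equation}
This ambiguity involves the specific factors only. The next construction shows that a spurious shared factor can appear at essentially the same level.

\begin{theorem}\label{thm:switch}
Let $b\ge2$ and $m=\lceil p/(2^b-2)\rceil$, and suppose that $mb\le2^b-1$. There is a non-replicable $\Psi$ with $S=2b$ rows and $k=b(p+2m)+1$ columns such that $(\Psi,\Gamma)$ admits switching for all $\Gamma$ in a nonempty open subset of $\R^{p\times k}$.
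\end{theorem}

\begin{proof}
Identify $\{0,1\}^S$, with addition modulo $2$, with the plane over the field $\mathrm{GF}(2^b)$. Its nonzero vectors are partitioned by the $2^b+1$ lines through the origin. If $\omega$ is a primitive element, the nonzero vectors of a line are $v,\omega v,\omega^2v,\dots$, and any $b$ consecutive ones form a basis of the line over $\mathrm{GF}(2)$. Each line thus contains $m$ disjoint such bases, which we call its blocks. Two blocks from different lines form a basis modulo $2$. Their determinant is then odd, so they also form a basis of $\R^S$.

Discard the line containing $1_S$ and reserve two further lines. Label the $p$ variables by distinct pairs $(\ell,i)$, where $\ell$ is one of the remaining $2^b-2$ lines and $i\le m$. For each label $(\ell,i)$, take the $b$ vectors of the $i$th block of $\ell$ as columns, all with loading $e_{\ell i}$. For each $i\le m$, take also the $2b$ vectors in the $i$th blocks of the reserved lines, all with loading $u_i=\sum_\ell e_{\ell i}$, where the sum runs over the labels in use. This defines a pair $(\Psi_0,\Gamma_0)$ with $k-1$ columns.

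We claim that $J_{\Gamma_0}$ is surjective. An element orthogonal to its image is a linear map $a\mapsto T(a)$ from $\R^S$ to the symmetric $p\times p$ matrices with $T(a_h)\gamma_h=0$ for all $h$. For $\ell\ne\ell'$, the linear form $a\mapsto T(a)_{\ell i,\ell'i'}$ vanishes on a block of $\ell$ and on a block of $\ell'$, so it is zero. The reserved blocks give $T(a)u_i=0$ for all $a$, and the $(\ell,i')$ coordinate of this equation now reads $T(a)_{\ell i',\ell i}=0$. Hence $T=0$, as claimed.

It follows that the arrays \eqref{eq:W} representable with the pattern $\Psi_0$ contain an open ball $\mathcal B$ centred at the array of $(\Psi_0,\Gamma_0)$. Form $\Psi$ by appending a nonzero vector of the discarded line other than $1_S$. The set of $\Gamma$ for which the array $W$ of $(\Psi,\Gamma)$ lies in $\mathcal B$ is open and contains $(\Gamma_0,0)$. For any such $\Gamma$ and any sufficiently small $v\ne0$, the array $W-1_S\otimes v^2$ lies in $\mathcal B$ and is therefore representable with $\Psi_0$. Adding back $1_S\otimes v^2$ gives the required rival.
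\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:strong} and \eqref{eq:asym} give the lower bound for $K_{\rm str}(p)$, because $\kappa(p)-\kappa(p-t)\le t\log_2p=o(p)$. For the upper bound take $b=\lceil\frac12\log_2(2p\log_2p)\rceil$. For large $p$ we have $2bp\le4^b$, and hence
\[
mb\le\frac{4^b}{2(2^b-2)}+b\le2^b-1 .
\]
Theorem~\ref{thm:switch} gives $K_{\rm sw}(p)\le bp+2^{b+1}=\frac p2(\log_2p+\log_2\log_2p)+O(p)$.
\end{proof}

\section{Illustrations}

The applications in \citet{bc} involve $p=50$ bird species, modelled on a latent Gaussian scale, and $p=63$ genes. Recursion \eqref{eq:kappa} gives $\kappa(8)=8$, $\kappa(16)=24$ and $\kappa(43)=105$, and then increases in steps of $4$ up to $q=128$. Table~\ref{tab:values} reports the resulting bounds. The upper bounds for $K(p)$ use \eqref{eq:upper} with $S=8$ and $S=9$, and the switching examples use $b=5$, that is, ten groups.

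\begin{table}[h]
\centering
\caption{Numbers of specific factors at two values of $p$.}\label{tab:values}
\medskip
\begin{tabular}{lcc}
& $p=50$ & $p=63$\\
\hline
Largest $k$ with $\Gamma$ of full column rank & 50 & 63\\
Lower bound for $K(p)$, Theorem~\ref{thm:global} & 129 & 181\\
Upper bound for $K(p)$, equation \eqref{eq:upper} & 204 & 288\\
Switching on an open set, Theorem~\ref{thm:switch} & 271 & 346\\
$p(p+1)/2-1$ & 1274 & 2015\\
\hline
\end{tabular}
\end{table}

The last two rows show that truncation at $p(p+1)/2-1$ does not make information switching a null event, even for non-replicable patterns. Indeed, with at least ten units, the APAFA prior gives positive probability to the pattern and to the open set in Theorem~\ref{thm:switch}. The quadratic bound arises from solving for $\Psi$ with $\Gamma$ held fixed, whereas a rival may change both.

Truncation at $\kappa(p-1)$, together with a restriction to non-replicable patterns, does provide a guarantee. Under any absolutely continuous prior on the loadings, the $W_s$ then determine $(\Psi,\Gamma)$ up to permutation and signs within a set of prior probability one. This includes the number of factors: if two generic pairs give the same $W$, apply Theorem~\ref{thm:global} to the one with more columns.

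\section{Discussion}

Distinctness of the activation patterns identifies about $\frac12\log_2p$ specific factors per observed variable, and no more in the worst case. The true weights and the rival weights play different roles. If the true weights are only required to be real and pairwise non-proportional, the family $a_h=(1,h)^\top$ violates \eqref{eq:count} as soon as $k>p+1$, so the gain comes from their discreteness. The rival weights, by Theorem~\ref{thm:strong}, need no restriction. In the range of that theorem, a model with continuous local scales and no more factors must recover the same partition if it fits the $W_s$ exactly.

Several questions remain. We have not determined the term of order $p$, and Theorem~\ref{thm:strong}, unlike Theorem~\ref{thm:global}, requires $p$ to be large. The results concern population covariance matrices and give neither estimation rates nor an efficient algorithm.

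It would also be useful to characterize the individual patterns that remain identified above the threshold. Counting parameters in every subfamily is not sufficient for this. Consider the $2n$ columns $e_i$ and $e_i+e_0$, $i=1,\dots,n$, with loadings $\gamma_i$ and $\gamma_i'$. They satisfy \eqref{eq:count} for every $q\ge3$. Yet the perturbations $v_i=x_i\gamma_i'$ and $v_i'=-x_i\gamma_i$ are mapped by $J_\Gamma$ to $-e_0\otimes\sum_ix_i\gamma_i\gamma_i'$, so the family is not $p$-regular once $n>p(p+1)/2$.

\begin{thebibliography}{99}

\bibitem[Abo et~al.(2009)]{aop}
Abo, H., Ottaviani, G. and Peterson, C. (2009), `Induction for secant varieties of Segre varieties', \emph{Transactions of the American Mathematical Society} \textbf{361}, 767--792.

\bibitem[Bonnice and Edelstein(1967)]{be}
Bonnice, W. and Edelstein, M. (1967), `Flats associated with finite sets in $P^d$', \emph{Nieuw Archief voor Wiskunde} \textbf{15}, 11--14.

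\bibitem[Bortolato and Canale(2024)]{bc}
Bortolato, E. and Canale, A. (2024), `Adaptive partition factor analysis', arXiv:2410.18939.

\bibitem[Carroll and Chang(1970)]{cc}
Carroll, J.~D. and Chang, J.-J. (1970), `Analysis of individual differences in multidimensional scaling via an $N$-way generalization of ``Eckart--Young'' decomposition', \emph{Psychometrika} \textbf{35}, 283--319.

\bibitem[Casarotti and Mella(2023)]{cm}
Casarotti, A. and Mella, M. (2023), `From non-defectivity to identifiability', \emph{Journal of the European Mathematical Society} \textbf{25}, 913--931.

\bibitem[Chandra et~al.(2024)]{chandra}
Chandra, N.~K., Dunson, D.~B. and Xu, J. (2024), `Inferring covariance structure from multiple data sources via subspace factor analysis', \emph{Journal of the American Statistical Association}, doi:10.1080/01621459.2024.2408777.

\bibitem[Chiantini and Ottaviani(2012)]{co}
Chiantini, L. and Ottaviani, G. (2012), `On generic identifiability of 3-tensors of small rank', \emph{SIAM Journal on Matrix Analysis and Applications} \textbf{33}, 1018--1037.

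\bibitem[Connelly(2005)]{connelly}
Connelly, R. (2005), `Generic global rigidity', \emph{Discrete and Computational Geometry} \textbf{33}, 549--563.

\bibitem[De~Vito et~al.(2019)]{devito}
De~Vito, R., Bellio, R., Trippa, L. and Parmigiani, G. (2019), `Multi-study factor analysis', \emph{Biometrics} \textbf{75}, 337--346.

\bibitem[Domanov and De~Lathauwer(2015)]{ddl}
Domanov, I. and De~Lathauwer, L. (2015), `Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL', \emph{SIAM Journal on Matrix Analysis and Applications} \textbf{36}, 1567--1589.

\bibitem[Edmonds(1965)]{edmonds}
Edmonds, J. (1965), `Minimum partition of a matroid into independent subsets', \emph{Journal of Research of the National Bureau of Standards} \textbf{69B}, 67--72.

\bibitem[Flanders(1962)]{flanders}
Flanders, H. (1962), `On spaces of linear transformations with bounded rank', \emph{Journal of the London Mathematical Society} \textbf{37}, 10--16.

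\bibitem[Geelen and Kroeker(2022)]{gk}
Geelen, J. and Kroeker, M.~E. (2022), `A Sylvester--Gallai-type theorem for complex-representable matroids', arXiv:2212.03307.

\bibitem[Grabski et~al.(2023)]{grabski}
Grabski, I.~N., De~Vito, R., Trippa, L. and Parmigiani, G. (2023), `Bayesian combinatorial multistudy factor analysis', \emph{The Annals of Applied Statistics} \textbf{17}, 2212--2235.

\bibitem[Hansen(1965)]{hansen}
Hansen, S. (1965), `A generalization of a theorem of Sylvester on the lines determined by a finite point set', \emph{Mathematica Scandinavica} \textbf{16}, 175--180.

\bibitem[Kailath et~al.(1979)]{kkm}
Kailath, T., Kung, S.-Y. and Morf, M. (1979), `Displacement ranks of matrices and linear equations', \emph{Journal of Mathematical Analysis and Applications} \textbf{68}, 395--407.

\bibitem[Kothari et~al.(2024)]{kmw}
Kothari, P.~K., Moitra, A. and Wein, A.~S. (2024), `Overcomplete tensor decomposition via Koszul--Young flattenings', arXiv:2411.14344.

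\bibitem[Kruskal(1977)]{kruskal}
Kruskal, J.~B. (1977), `Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics', \emph{Linear Algebra and its Applications} \textbf{18}, 95--138.

\bibitem[Lovitz and Petrov(2023)]{lp}
Lovitz, B. and Petrov, F. (2023), `A generalization of Kruskal's theorem on tensor decomposition', \emph{Forum of Mathematics, Sigma} \textbf{11}, e27.

\bibitem[Odlyzko(1988)]{odlyzko}
Odlyzko, A.~M. (1988), `On subspaces spanned by random selections of $\pm1$ vectors', \emph{Journal of Combinatorial Theory, Series A} \textbf{47}, 124--133.

\bibitem[Wang et~al.(2026)]{wang}
Wang, K., Bhate, S., Pereira, J.~M., Kileel, J., Figlerowicz, M. and Seigal, A. (2026), `Multi-context principal component analysis', arXiv:2601.15239.

\end{thebibliography}

\end{document}
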